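\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mylem}[mydef]{Lemma}
\newtheorem{mypro}[mydef]{Proposition}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{The Sharp Threshold for Block SOS Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A support is block SOS decomposable if the Gram matrices of all sums of squares (SOS) with that support can be taken block diagonal, with the same blocks. Li and Xia proved that the full support is not decomposable, so that decomposable polynomials have measure zero. This leaves out every sparse polynomial. We determine how many terms it takes to destroy decomposability. Fix a degree $2k\ge4$, and consider the supports in $n$ variables that consist of the pure powers and $m$ further monomials. We prove a sharp threshold at $m=\lambda_kn^k/(2k)!$, which has the order of the square root of the number of monomials. Below the threshold, almost every support is decomposable, into blocks with essentially $O(n^k)$ entries in total. Above it, almost no support is decomposable. In fact no single off-diagonal Gram entry can then be fixed at zero, apart from fewer than $n^2$ trivial ones, so overlapping blocks fail as well. The constant $1/\lambda_k$ is the growth rate of the $2k$-regular multigraphs of carving width at most $2k$. For quartics we compute it exactly, and the threshold is about $0.00584\,n^2$.
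\end{abstract}

\section{Introduction}

The SOS decomposition problem asks whether a real polynomial $f$ can be written as $\sum_i q_i^2$ with polynomials $q_i$. It goes back to Hilbert \cite{hilbert}. The Gram matrix method \cite{clr} turns it into a semidefinite program (SDP). For degree $2k$ and $n$ variables the unknown matrix has $\Theta(n^{2k})$ entries, which soon becomes too many for SDP solvers.

Several methods shrink this SDP by inspecting the support of $f$. Sign symmetries \cite{lofberg}, split polynomials \cite{daixia}, minimal coordinate projections \cite{pp} and the stabilized term sparsity pattern of TSSOS \cite{tssos} give disjoint blocks and lose no SOS polynomial. Cross sparsity patterns \cite{wlx} and chordal term sparsity \cite{chordal} allow overlapping blocks and may lose some.

Li and Xia \cite{lixia} introduced block SOS supports to describe all lossless block diagonalizations that depend only on the support. Their main theorem says that block SOS decomposable polynomials have measure zero among SOS polynomials, because the full support is not decomposable. Averkov \cite{averkov} later showed that no semidefinite description of the full SOS cone has smaller blocks than the standard one. Both results concern one support, with $\Theta(n^{2k})$ terms. Sparse polynomials form a null set in any case, so neither result says how the methods behave on the inputs they were designed for. One is led to ask which proportion of the supports with a given number of terms is decomposable.

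We answer this question for fixed $k\ge2$ and $n\to\infty$. We consider the supports with full Newton polytope, which consist of $x_1^{2k},\ldots,x_n^{2k}$ and $m$ other monomials. Our main result (Theorem \ref{thm:main}) gives a constant $\lambda_k$ with the following properties, where $m_k=\lambda_kn^k/(2k)!$.
\begin{itemize}
\item If $1\le m\le(1-\varepsilon)m_k$, almost every support is decomposable. The total number of entries in the blocks is essentially linear in the number of rows of the Gram matrix.
\item If $m\ge(1+\varepsilon)m_k$, almost no support is decomposable. Moreover, prescribing a zero in any one off-diagonal position loses an SOS polynomial, with fewer than $n^2$ trivial exceptions.
\end{itemize}
So the obstruction of \cite{lixia} already appears at $\Theta(n^k)$ typical terms, it applies to all zero patterns, and the number of terms is optimal up to a factor $1+o(1)$.

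Section \ref{sec:concepts} gives the definitions and discusses earlier work. Section \ref{sec:below} treats supports below the threshold (Theorem \ref{thm:below}). Section \ref{sec:tie} gives a deterministic condition under which all nontrivial Gram entries are needed (Theorem \ref{thm:dense}). Section \ref{sec:sharp} verifies this condition above the threshold, proves Theorem \ref{thm:main} and computes $\lambda_2$ (Proposition \ref{pro:quartic}). Section \ref{sec:conclusion} concludes.

\section{Block SOS Decomposition of Sparse Supports}\label{sec:concepts}

\subsection{Notations}

Throughout, $k\ge2$ is fixed and implied constants do not depend on $n$ or $m$. We write $[n]=\{1,\ldots,n\}$, $e_i$ for the unit vectors, $\sd$ for symmetric difference, and
\[
\Delta(d)=\{\alpha\in\mathbb N^n\mid |\alpha|=d\},\qquad
\Pi=\{2ke_1,\ldots,2ke_n\},\qquad \Omega=\sum_{i=1}^nx_i^{2k}.
\]
We identify a variable with its index and a monomial with its exponent. The support of $f$ is $S(f)$. We work with forms of degree $2k$. Setting $x_n=1$ gives the setting of \cite{lixia} in $n-1$ variables.

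Let $T_{n,m}=\Pi\cup R$, where $R$ is a uniformly random $m$-element subset of $\Delta(2k)\setminus\Pi$. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$.

A \emph{Gram matrix} of $f$ is a positive semidefinite matrix $G$ with $f=\sum G_{ab}x^{a+b}$. For a form of degree $2k$ it is indexed by $\Delta(k)$. We use two standard facts.
\begin{itemize}
\item[(F1)] The only Gram matrix of $0$ is $0$. Hence the Gram matrices of a bounded set of forms are bounded. So the SOS cone is closed, and so is the set of forms having a Gram matrix with $G_{ab}=0$, for given $a,b$.
\item[(F2)] For $\alpha\in\Delta(2k)$, the form $H_\alpha=\frac1{2k}\sum_i\alpha_ix_i^{2k}-x^\alpha$ is SOS (Hurwitz \cite{hurwitz}; see also \cite{reznick}).
\end{itemize}
By (F2), $\Omega-x^\alpha$ is SOS. So is $\Omega+x^\alpha$: either $x^\alpha$ is a square, or we change the sign of one variable. Thus $\Omega$ is interior to the SOS cone. It therefore has a positive definite Gram matrix, and every $T$ with $\Pi\subseteq T\subseteq\Delta(2k)$ is the support of an SOS form.

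\subsection{Main concepts}

\begin{mydef}[\cite{lixia}]
A family of pairwise disjoint sets $Q_i\subseteq\mathbb N^n$ is a \emph{block SOS support} of $T$ if every SOS $f$ with $S(f)=T$ is a sum of squares of polynomials each supported in one $Q_i$. It is \emph{proper} if the $Q_i$ are nonempty and no one-member family $\{Q_i\}$ is a block SOS support of $T$. If a proper one exists, $T$ is \emph{block SOS decomposable}.
\end{mydef}

The next definition describes a stronger obstruction than indecomposability.

\begin{mydef}
A pair of distinct $a,b\in\Delta(k)$ is \emph{essential} for $T$ if some SOS $f$ with $S(f)=T$ has $G_{ab}\ne0$ in every Gram matrix. The pairs $\{ke_i,(k-1)e_i+e_j\}$ with $i\ne j$ are \emph{trivial}. We call $T$ \emph{Gram dense} if every nontrivial pair is essential.
\end{mydef}

There are $n(n-1)$ trivial pairs. For such a pair, $2G_{ab}$ is the coefficient of $x^{a+b}$. So if $T\supseteq\Pi$, it is essential exactly when $a+b\in T$.

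\begin{mylem}\label{lem:basic}
Let $n\ge3$ and $\Pi\subseteq T\subseteq\Delta(2k)$.
\begin{enumerate}
\item In the definition of an essential pair, $S(f)=T$ may be replaced by $S(f)\subseteq T$. In particular, Gram density passes to larger supports.
\item If $T$ is Gram dense, every block SOS support of $T$ has a member containing $\Delta(k)$. So $T$ is not block SOS decomposable.
\end{enumerate}
\end{mylem}
\begin{proof}
(1) This is the perturbation argument of \cite{lixia}. Take an SOS form $f_T$ with support $T$. For small $\eta>0$ the form $f+\eta f_T$ has support $T$, and by (F1) it has no Gram matrix with $G_{ab}=0$ if $f$ has none.

(2) The two elements of an essential pair lie in the same block. Two exponents that are not pure powers form a nontrivial pair. So do $ke_i$ and $(k-1)e_j+e_l$ for distinct $i,j,l$. Hence one block contains $\Delta(k)$.
\end{proof}

Graphs may have loops and parallel edges, and a loop adds $2$ to the degree. The \emph{cut} of a vertex set is the number of edges leaving it. A \emph{carving} \cite{st} is a tree whose leaves are the vertices of the graph and whose other nodes have degree $3$. Each tree edge divides the vertices into two sets, and the width of the carving is the largest cut obtained in this way. The \emph{width} of a graph is the least width of a carving, or $0$ if it has at most one vertex.

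Rooting a carving in the middle of any tree edge gives \emph{clusters}, the vertex sets below the nodes. Every cluster with more than one vertex is a disjoint union of two clusters. Graphs of width at most $2k$ are closed under subgraphs and disjoint unions.

\begin{mydef}\label{def:lambda}
For a graph $\Gamma$ on $[\ell]$ with $\mu_{ij}$ edges between $i$ and $j$ (loops if $i=j$), put $\wt(\Gamma)=1/\prod_{i\le j}\mu_{ij}!$. Let
\[
a_\ell=\frac1{\ell!}\sum_\Gamma\wt(\Gamma),
\]
summed over the $2k$-regular graphs on $[\ell]$ of width at most $2k$. Let $c_\ell$ be the same quantity for connected graphs. Define $\lambda_k$ as the radius of convergence of $\sum a_\ell z^\ell$, and put $m_k=\lambda_kn^k/(2k)!$.
\end{mydef}

\begin{mylem}\label{lem:lambda}
The series $\sum c_\ell z^\ell$ also has radius $\lambda_k$, and
\[
\frac1{4(k+1)(2k+1)^{2k}}\le\lambda_k\le(k-1)!.
\]
\end{mylem}
\begin{proof}
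The first claim follows from $1+\sum_{\ell\ge1}a_\ell z^\ell=\exp(\sum_{\ell\ge1}c_\ell z^\ell)$. There are at most $4^\ell\ell!$ rooted plane binary trees with leaf set $[\ell]$. Given its rooted carving, a graph is determined by the number of loops at each leaf and, at each other node, a partial matching between two lists of at most $2k$ half-edges. This gives the lower bound. Cycles with $k-1$ loops at every vertex give $c_\ell\ge((k-1)!)^{-\ell}/(2\ell)$ for $\ell\ge3$, and hence the upper bound.
\end{proof}

\subsection{Related work}

The result that we improve is the following.

\begin{mythm}[Theorems 21 and 22 of \cite{lixia}]\label{thm:lx}
The full support $\Delta(2k)$ is not block SOS decomposable. Consequently the forms with decomposable support have measure zero in the SOS cone.
\end{mythm}

For sparse supports, the works cited in the introduction construct particular block structures. Call a partition of $\Delta(k)$ \emph{stable} for $T$ if $a$ and $b$ lie in one class whenever $a+b\in T$, and whenever $a+b=c+d$ with $c,d$ in one class (possibly $c=d$). For $T\supseteq\Pi$, the TSSOS iteration computes the finest stable partition. Wang, Magron and Lasserre proved that this partition is a block SOS support of $T$ \cite[Theorem 3.3]{tssos}. Their proof, like that of Permenter and Parrilo \cite{pp}, sets the entries outside the blocks to zero. Random supports close to $T_{n,m}$ appear in the experiments of \cite{tssos}.

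The failure of such an algorithm does not show that $T$ is indecomposable. Indeed, Li and Xia ask whether minimal coordinate projections detect all decomposable supports. Above the threshold we therefore have to construct SOS forms that defeat every partition.

Several of our tools come from elsewhere. The parity derivations of Section \ref{sec:below} are those of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}. The scale $n^k$ is familiar from the refutation of random $2k$-XOR instances \cite{kmow,sh}, a problem about random signs on the Boolean cube. Thresholds given by the growth rate of tree-like witnesses were found for bootstrap percolation by Lubetzky and Peled \cite{lp} and by Bartha, Kolesnik, Kronenberg and Peled \cite{bkkp}. The function $\delta$ below, and the enlargement step in Lemma \ref{lem:tame}, follow the idea of Hrushovski's predimension \cite{hrushovski}. Finally, we use the duality theorem of Robertson and Seymour for the cut function.

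\begin{mythm}[\cite{rs}; see also \cite{os}]\label{thm:tangle}
If a graph on a set $F$ with $|F|\ge2$ has width greater than $2k$, there is a family $\mathcal T$ of subsets of $F$ such that
\begin{enumerate}
\item if $A$ has cut at most $2k$, then $A\in\mathcal T$ or $F\setminus A\in\mathcal T$;
\item no three members of $\mathcal T$, not necessarily distinct, cover $F$;
\item $F\setminus\{v\}\notin\mathcal T$ for all $v\in F$.
\end{enumerate}
\end{mythm}

\section{Supports Below the Threshold Are Decomposable}\label{sec:below}

For $F\subseteq\Delta(2k)$ let $\deg_F(i)=\sum_{\alpha\in F}\alpha_i$. Let $V(F)$ be the set of variables of positive degree, and $\partial F$ the set of variables of odd degree. We write $\partial\alpha$ for $\partial\{\alpha\}$. Then $|\partial F|$ is even and $\partial(F\sd F')=\partial F\sd\partial F'$. Put $\delta(F)=|V(F)|-k|F|$, so that
\begin{equation}\label{eq:delta}
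2\delta(F)=\sum_{i\in V(F)}\bigl(2-\deg_F(i)\bigr)\le\#\{i\mid\deg_F(i)=1\}\le|\partial F|.
\end{equation}

\begin{mydef}
Let $R\subseteq\Delta(2k)$. The \emph{derivable} subsets of $R$ form the smallest family that contains $\emptyset$ and all singletons, and contains $F\sd F'$ whenever it contains $F$ and $F'$ and $|\partial(F\sd F')|\le2k$. Put $\mathcal D(R)=\{\partial F\mid F\subseteq R\text{ derivable}\}$.
\end{mydef}

\begin{mylem}\label{lem:partition}
The relation $\partial(a+b)\in\mathcal D(R)$ is an equivalence relation on $\Delta(k)$. Its classes form a stable partition and a block SOS support of $T=\Pi\cup R$.
\end{mylem}
\begin{proof}
The set $\partial(a+c)=\partial(a+b)\sd\partial(b+c)$ has at most $2k$ elements, which gives transitivity. The relation depends only on $a+b$ and holds when $a=b$ or $a+b\in T$, which gives stability. Let $G$ be a Gram matrix of $f$ with $S(f)\subseteq T$, and set its entries outside the blocks to zero. The result is positive semidefinite. The coefficient of $x^\alpha$ is unchanged if $\partial\alpha\in\mathcal D(R)$. Otherwise it becomes $0$, as it is in $f$.
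\end{proof}

We must show that $\mathcal D(R)$ is small. The difficulty is that a derivation may use a monomial many times and may use monomials that cancel in the end. We show that derivable sets nevertheless resemble the graphs of Definition \ref{def:lambda}.

\begin{mydef}
Let $Z\subseteq V(F)$ contain every variable of $V(F)$ whose degree is not $2$. The graph $\Gamma(F,Z)$ has vertex set $F$, and each variable of $V(F)\setminus Z$ is an edge joining its two occurrences. We call $F$ \emph{$h$-tame} if $Z$ can be chosen so that $\sum_{i\in Z}\deg_F(i)\le h$ and $\Gamma(F,Z)$ has width at most $2k$.
\end{mydef}

\begin{mylem}\label{lem:count}
Fix $\varepsilon>0$ and integers $h\ge0$ and $d$. Let $m\le(1-\varepsilon)m_k$, and let $R$ be the random part of $T_{n,m}$. The expectation of $\sum|F|$, taken over the $h$-tame sets $F\subseteq R$ with $\delta(F)\le d$, is $O(mn^{d-k})$.
\end{mylem}
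\begin{proof}
Order an $h$-tame set $F$ of size $\ell$. This gives a graph $\Gamma'=\Gamma(F,Z)$ on $[\ell]$ with degrees at most $2k$ and with $e\ge k\ell-h/2$ edges.

We complete $\Gamma'$ to a regular graph. In a carving of width at most $2k$, pair the vertices of odd degree so that the connecting tree paths have least total length. These paths are edge-disjoint. A tree edge on one of them has an odd number of odd vertices on each side, so its cut is odd and hence at most $2k-1$. Add an edge for each pair, and then add loops. We obtain a $2k$-regular graph $\Gamma$ of width at most $2k$. Here $\wt(\Gamma')\le(2k)^h\wt(\Gamma)$, and each $\Gamma$ arises from at most $(k\ell+1)^h$ graphs $\Gamma'$.

Given $\Gamma'$, its edges can be labelled by distinct variables in at most $n^e\wt(\Gamma')$ ways, up to permuting parallel edges. If $\delta(F)\le d$, the at most $h$ missing factors of the monomials use at most $k\ell+d-e$ variables, so they can be chosen in $O(n^{k\ell+d-e})$ ways. Dividing by $\ell!$, we find $O(\ell^ha_\ell n^{k\ell+d})$ possible sets $F$, uniformly in $\ell$.

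Each lies in $R$ with probability at most $p^\ell$, where $p=m/(|\Delta(2k)|-n)$. For large $n$ we have $pn^k\le(1-\varepsilon/2)\lambda_k$. So the expectation is
\[
O\Bigl(n^d\sum_{\ell\ge1}\ell^{h+1}a_\ell(pn^k)^\ell\Bigr)=O(n^d\,pn^k)=O(mn^{d-k}).\qedhere
\]
\end{proof}

The next two lemmas are deterministic.

\begin{mylem}\label{lem:union}
Let $h'=26h+24k$, and suppose that every $h'$-tame subset of $R$ has $\delta\ge0$. Then the union of two $h$-tame sets $F_1,F_2\subseteq R$ is $h'$-tame.
\end{mylem}
\begin{proof}
Let $Z_1,Z_2$ witness tameness, and root a carving of $\Gamma(F_2,Z_2)$ of width at most $2k$. For a cluster $C$ put $B=C\setminus F_1$ and $t(C)=\sum_{i\in V(F_1)}\deg_B(i)$. The function $t$ is additive over disjoint clusters and is at most $2k$ on singletons.

Let $Z$ consist of the variables of $V(F_1\cup B)$ that lie in $Z_1\cup Z_2$, lie in $V(F_1)\cap V(B)$, or label an edge leaving $C$. Then $|Z|\le2h+t(C)+2k$. Any other variable of $V(F_1\cup B)$ occurs twice in one of $F_1,B$ and not in the other. So $\Gamma(F_1\cup B,Z)$ is a disjoint union of subgraphs of the two given graphs. Since $\sum_{i\in Z}\deg_{F_j}(i)\le h+2|Z|$ for $j=1,2$, the set $F_1\cup B$ is $(10h+8k+4t(C))$-tame.

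A variable outside $V(F_1)$ that has degree $1$ in $B$ lies in $Z_2$ or labels an edge leaving $C$. Thus \eqref{eq:delta} gives
\[
2\delta(F_1\cup B)\le2\delta(F_1)+h+2k-t(C)\le2h+2k-t(C).
\]
If $t(F_2)>2h+2k$, take a minimal cluster $C$ with $t(C)>2h+2k$. Then $t(C)\le4h+4k$, so $F_1\cup B$ is $h'$-tame with $\delta<0$, a contradiction. Hence $t(F_2)\le2h+2k$, and the choice $C=F_2$ proves the lemma.
\end{proof}

\begin{mylem}\label{lem:tame}
Let $h_0=12k(k+1)+2k$. There is $h^*=h^*(k)$ such that, if every $h^*$-tame subset of $R$ has $\delta\ge0$, then every derivable subset of $R$ is $h_0$-tame.
\end{mylem}
\begin{proof}
By iterating Lemma \ref{lem:union}, choose $h^*$ so that the hypothesis gives $\delta\ge0$ for every union of at most $2k+3$ sets that are $h_0$-tame. The empty set and the singletons are $h_0$-tame. Consider a derivation that ends in $F=F_1\sd F_2$, and assume inductively that all its earlier sets are $h_0$-tame.

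\emph{Step 1: enlarging $F$.} Start with $W=F_1\cup F_2$. As long as some earlier set $F'$ has $\delta(W\cup F')<\delta(W)$, replace $W$ by $W\cup F'$. A variable of degree $1$ in a union has degree $1$ in one of the sets. So a union of $s$ earlier sets has at most $2ks$ such variables. In particular $\delta(W)\le2k$ initially. A $(2k+1)$st step would give a union of $2k+3$ sets with $\delta<0$.

Thus the final $W$ is a union of at most $2k+2$ earlier sets. It has $\delta(W)\ge0$ and at most $4k(k+1)$ variables of degree $1$. By \eqref{eq:delta},
\[
\sum_{\deg_W(i)\ge3}\deg_W(i)\le3\sum_{\deg_W(i)\ge3}(\deg_W(i)-2)\le12k(k+1).
\]
Let $Z$ consist of the $i\in V(F)$ with $\deg_W(i)\ge3$ or $\deg_F(i)=1$. Its total degree in $F$ is at most $h_0$. Every other variable of $V(F)$ has degree $2$ in both $F$ and $W$.

\emph{Step 2: restricting the derivation.} For an earlier set $F'$ put $A=F'\cap W$ and $B=F'\setminus W$. By the choice of $W$,
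\begin{align*}
0\le2\delta(W\cup B)-2\delta(W)
&=\sum_{i\in V(B)\setminus V(W)}(2-\deg_B(i))-\sum_{i\in V(W)}\deg_B(i)\\
&\le|\partial B\setminus V(W)|-|\partial B\cap V(W)|\le|\partial F'|-|\partial A|.
\end{align*}
The last step uses $\partial F'=\partial A\sd\partial B$ and $\partial A\subseteq V(W)$. So $|\partial A|\le2k$. An edge of $\Gamma(F,Z)$ leaving $F'\cap F$ is a variable of degree $1$ in $A$. Hence $F'\cap F$ has cut at most $2k$ in $\Gamma(F,Z)$.

\emph{Step 3: the width.} Suppose that $\Gamma(F,Z)$ has width greater than $2k$, and take $\mathcal T$ from Theorem \ref{thm:tangle}. It contains $\emptyset$ and all singletons. If $A_1,A_2\in\mathcal T$ and $A_1\sd A_2$ has cut at most $2k$, then $A_1\sd A_2\in\mathcal T$, because its complement covers $F$ together with $A_1$ and $A_2$. Following the derivation and using Step 2, we get $F'\cap F\in\mathcal T$ for all earlier $F'$, and finally $F\in\mathcal T$. This contradicts property (2).
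\end{proof}

\begin{mythm}\label{thm:below}
Fix $\varepsilon>0$ and let $1\le m\le(1-\varepsilon)m_k$. For every $t>0$, with probability $1-O(1/n+1/t)$, the classes $Q_i$ of Lemma \ref{lem:partition} form a proper block SOS support of $T_{n,m}$ with $\sum_i|Q_i|^2\le tn^k$.
\end{mythm}
\begin{proof}
By Lemma \ref{lem:count} with $h=h^*$ and $d=-1$, the hypothesis of Lemma \ref{lem:tame} holds with probability $1-O(1/n)$. Assume that it does. Let $N_j$ be the number of nonempty $h_0$-tame subsets of $R$ with $\delta\le j$, so that $\mathbb EN_j=O(n^j)$. By \eqref{eq:delta}, $\mathcal D(R)$ has at most $N_j$ members of size $2j\ge2$. A set of size $2j$ equals $\partial(a+b)$ for $O(n^{k-j})$ pairs $(a,b)$. Therefore
\[
\sum_i|Q_i|^2=O\Bigl(n^k+\sum_{j=1}^kN_jn^{k-j}\Bigr),
\]
and Markov's inequality gives the bound on the blocks.

Suppose that one class $Q$ is a block SOS support by itself. Then $T_{n,m}\subseteq Q+Q$, and so $ke_i\in Q$ for all $i$. We claim that every $\alpha\in R$ lies in an $h_0$-tame subset of $R$ with $\delta\le k-1$. If $x^\alpha$ is not squarefree, take $\{\alpha\}$. Otherwise write $\alpha=c+d$ with $c,d\in Q$, and take $i\in\supp c$. Then $\partial(c+ke_i)=\partial F$ for a derivable $F$. This is a subset of $\partial\alpha$ of size between $2$ and $k$. So $F$ and $F\sd\{\alpha\}$ are both derivable, both have $\delta\le k-1$ by \eqref{eq:delta}, and one contains $\alpha$. This proves the claim.

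The claim makes the sum in Lemma \ref{lem:count}, for $h=h_0$ and $d=k-1$, at least $m$. Its expectation is $O(m/n)$, so this has probability $O(1/n)$.
\end{proof}

\section{Tied Variables Make a Support Gram Dense}\label{sec:tie}

We first use Hurwitz forms to make different variables behave as one. We then construct a form that needs a given Gram entry, and reproduce it inside a sparse support.

\begin{mydef}
A set $E\subseteq\Delta(2k)$ \emph{ties} a nonempty set $U\subseteq V(E)$ if $E$ is connected through shared variables and every two-element subset of $U$ lies in $\mathcal D(E)$.
\end{mydef}

Call a linear functional $L$ on the forms of degree $2k$ \emph{positive} if it is nonnegative on squares. For linear forms $l_1,\ldots,l_{2k}$, substitute $\pm t_il_i$, with $t_i>0$ and $\prod t_i=1$, into $H_{(1,\ldots,1)}$. Optimizing over the $t_i$ gives
\begin{equation}\label{eq:holder}
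|L(l_1\cdots l_{2k})|\le\prod_iL(l_i^{2k})^{1/(2k)}.
\end{equation}

\begin{mylem}\label{lem:tie}
Suppose that $E$ ties $U$, $L$ is positive, and $L(H_\alpha)=0$ for all $\alpha\in E$. Then $L((x_u-x_v)q)=0$ for all $u,v\in U$ and all forms $q$ of degree $2k-1$.
\end{mylem}
\begin{proof}
By \eqref{eq:holder} and the equality case of the AM--GM inequality, $L(x_i^{2k})$ is constant on $\supp\alpha$ for each $\alpha\in E$. By connectivity it is constant on $V(E)$. If the constant is $0$, the lemma follows from \eqref{eq:holder}. Otherwise normalize it to $1$. Then $L(x^\alpha)=1$ for $\alpha\in E$, and $|L|\le1$ on all monomials in $V(E)$.

We use the following observation twice.
\begin{quote}
$(*)$ Suppose that $\mathcal A\subseteq\Delta(k)$ contains, with each $c$, all $c'\in\Delta(k)$ with $c'\le2c$. Then it contains, with each $c$, all $c'\in\Delta(k)$ with $\supp c'\subseteq\supp c$.
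\end{quote}
To see this, pass from $c$ to $c'$ by moving one unit at a time from a coordinate that is too large to one that is too small. The receiving coordinate is always positive.

\emph{Step 1: squares of variables are interchangeable.} Let $\mathcal A$ be the set of $c\in\Delta(k)$ supported in $V(E)$ with $L(x^{2c})=1$. If $\beta$ is supported in $V(E)$ and $L(x^\beta)=1$, Cauchy--Schwarz shows that $\mathcal A$ contains every $c\in\Delta(k)$ with $c\le\beta$. So $(*)$ applies. Let $i\ne j$ occur in the same $\alpha\in E$. Since $k\ge2$, some $c\le\alpha$ involves both. Thus $L=1$ on all monomials in $x_i^2,x_j^2$, and
\[
L\bigl((x_i^2-x_j^2)^2(x_i^2+x_j^2)^{k-2}\bigr)=0.
\]
With $s=x_i-x_j$ and $t=x_i+x_j$, this says $L(s^2t^2(s^2+t^2)^{k-2})=0$. Hence $L(s^2t^{2k-2})=0$.

Use $s,t$ and the remaining variables as coordinates $\xi$, and let $\mathcal B=\{c\in\Delta(k)\mid L(\xi^{2c})>0\}$. If $L(\xi^\beta)\ne0$, Cauchy--Schwarz shows that $\mathcal B$ contains every $c\in\Delta(k)$ with $c\le\beta$. So $(*)$ applies to $\mathcal B$. If such a $\xi^\beta$ were divisible by $st$, the exponent of $st^{k-1}$ would lie in $\mathcal B$, which is false. Thus $L$ vanishes on all multiples of $x_i^2-x_j^2$. By connectivity, $L(x^\beta)$ depends only on $\partial\beta$ when $\beta$ is supported in $V(E)$. Denote it by $\chi(\partial\beta)$.

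\emph{Step 2: $\chi=1$ on $\mathcal D(E)$.} It suffices to show that $\chi(D_1)=\chi(D_2)=1$ and $|D_1\sd D_2|\le2k$ imply $\chi(D_1\sd D_2)=1$. The disjoint sets $D_1\setminus D_2$, $D_1\cap D_2$ and $D_2\setminus D_1$ have sizes of the same parity, and any two of the sizes sum to at most $2k$. Choose $Y\subseteq V(E)$ as follows. If one set has size $k+j$ with $j>0$, take $j$ of its elements. Otherwise take $Y=\emptyset$ if the common parity is that of $k$, and a singleton if it is not.

After taking symmetric differences with $Y$, all three sets have size at most $k$ and of the parity of $k$. Multiplying the corresponding squarefree monomials by squares, we get $c,d,c'\in\Delta(k)$ supported in $V(E)$ with $\partial(c+d)=D_1$ and $\partial(d+c')=D_2$. Now $L((x^c-x^d)^2)=0$, so $L(x^{c+c'})=L(x^{d+c'})=1$, as required.

Finally, for distinct $u,v\in U$, we have $L=1$ on all monomials in $x_u,x_v$. So $L((x_u-x_v)^{2k})=0$, and \eqref{eq:holder} finishes the proof.
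\end{proof}

\begin{mylem}\label{lem:unique}
Suppose that a polynomial $g$ has exactly one Gram matrix, and that the variable $t$ occurs neither in $g$ nor in the polynomial $q$. Then $g+(t+q)^2$ has exactly one Gram matrix.
\end{mylem}
\begin{proof}
Let $g+(t+q)^2=\sum p_i^2$. Comparing coefficients of the powers of $t$ gives $p_i=\mu_i(t+q)+s_i$, where the $\mu_i$ are constants, the $s_i$ are free of $t$, $\sum\mu_i^2=1$ and $\sum\mu_is_i=0$. So the Gram matrix of this decomposition is that of $(t+q)^2$ plus that of $\sum s_i^2=g$.
\end{proof}

\begin{mylem}\label{lem:rigid}
There is $r_0=r_0(k)$ with the following property. Let $\{a,b\}$ be a nontrivial pair, $X=\supp(a+b)$ and $\Omega_X=\sum_{i\in X}x_i^{2k}$. There is an SOS form $g$ of degree $2k$, in the variables $X$ and new variables $y_1,\ldots,y_{r_0}$, such that
\begin{enumerate}
\item every term of $g-\Omega_X$ has degree less than $k$ in the variables $X$;
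\item every Gram matrix of $g$ has a nonzero entry in position $(a,b)$.
\end{enumerate}
\end{mylem}
\begin{proof}
In this proof $x$ denotes the variables in $X$. First, $a+b=a'+b'$ for some $\{a',b'\}\ne\{a,b\}$ in $\Delta(k)$. Indeed, exchange a variable $i$ of $x^a$ with a variable $j\ne i$ of $x^b$. This gives a new pair unless $a=c+e_i$ and $b=c+e_j$. In that case another exchange is available, unless $\supp c$ is $\{i\}$ or $\{j\}$, which would make the pair trivial.

Let $G^*$ be the Gram matrix of $\Omega_X=\sum(x_i^k)^2$. Mix it with a little of a positive definite Gram matrix of $\Omega_X$, and perturb along the relation $x^ax^b=x^{a'}x^{b'}$. We get positive definite Gram matrices $G^0$ of $\Omega_X$, arbitrarily close to $G^*$, with $G^0_{ab}\ne0$.

We construct a polynomial $g$ of degree $2k$ that satisfies (1) and has a unique Gram matrix, whose block on the degree-$k$ monomials in $x$ is $G^0$. Homogenizing with one more new variable then proves the lemma. The number of new variables will be bounded because $|X|\le2k$.

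\emph{Case $k\ge3$.} Factor $G^0$ to get a basis $p_1,\ldots,p_N$ of the forms of degree $k$ in $x$ with $\sum p_j^2=\Omega_X$. Write $p_j=\sum_{i\in X}x_ip_{ji}$ with forms $p_{ji}$ of degree $k-1$. With new variables $z_j,t_{ji}$, put
\[
g=\sum_j(z_j+p_j+s_j)^2+\sum_{j,i}(t_{ji}+p_{ji}-z_jx_i)^2,
\]
where the $s_j\in\mathbb R[x]$ have degree less than $k$. The Gram matrix is unique by Lemma \ref{lem:unique}, and it has the required block. The terms $2z_jp_j$ cancel against $-2\sum_iz_jx_ip_{ji}$. All other terms involving a new variable have degree at most $\max(k-1,2)=k-1$ in $x$.

The remaining part is $\sum(p_j+s_j)^2+\sum p_{ji}^2$, whose component of degree $2k$ is $\Omega_X$. For $0\le d<k$, its component of degree $k+d$ is $2\sum p_js_j^{(d)}$ plus an expression that depends only on the $p_{ji}$ and the homogeneous components $s_j^{(d')}$ with $d'>d$. Every form of degree $k+d$ lies in the ideal of the $p_j$. So we can make these components vanish by choosing $s_j^{(d)}$ for $d=k-1,\ldots,0$ in turn.

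\emph{Case $k=2$.} Choose linear forms $v_1,\ldots,v_N$ whose squares form a basis of the quadratic forms in $x$. After a linear substitution, $\sum v_j^2=\sum x_i^2$. Define quadratic forms $\psi_j$ by
\[
\sum_{c,d}G^0_{cd}\,x^c(x')^d=\sum_jv_j(x)^2\psi_j(x').
\]
They form a basis, since $G^0$ is nonsingular. With $G^*$ in place of $G^0$ we would have $\psi_j(1,\ldots,1)=1$. So we may assume that all $\psi_j$ are positive on a nonempty open set $O$. Write $v_l^2=\sum_jA_{jl}\psi_j$. Then $A$ is $G^0$ expressed in the basis $(\psi_j)$, so it is symmetric and positive definite. Put
\[
g_0=\sum_{j,l}A_{jl}(\psi_j-z_j^2)(\psi_l-z_l^2)=\Omega_X-2\sum_lz_l^2v_l^2+\sum_{j,l}A_{jl}z_j^2z_l^2.
\]
A quadratic form in any SOS decomposition of $g_0$ vanishes whenever $x\in O$ and $z_j=\pm\sqrt{\psi_j(x)}$ for all $j$. Varying the signs shows that it has no terms $z_jx_i$, and no terms $z_jz_l$ with $j\ne l$. Hence it is a combination of the $\psi_j-z_j^2$. Setting $x=0$ shows that the Gram matrix on these forms must be $A$. Thus $g_0$ has a unique Gram matrix, with the required block. By Lemma \ref{lem:unique} the same holds for $g=g_0+\sum_l(t_l+\sqrt2\,z_lv_l)^2$, which satisfies (1).
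\end{proof}

\begin{mythm}\label{thm:dense}
Let $r=r_0+2k$ and $\Pi\subseteq T\subseteq\Delta(2k)$. Suppose that
\begin{enumerate}
\item sets $E_1,\ldots,E_r\subseteq T$ tie sets $U_1,\ldots,U_r$, and the $V(E_j)$ are pairwise disjoint;
\item for all $\gamma\in\mathbb N^n$ and $\beta\in\mathbb N^r$ with $|\gamma|<k$ and $|\gamma|+|\beta|=2k$, the set $T$ contains a monomial $x^\gamma M_1\cdots M_r$ in which $M_j$ is a monomial of degree $\beta_j$ in the variables $U_j$.
\end{enumerate}
Then $T$ is Gram dense.
\end{mythm}
\begin{proof}
Take a nontrivial pair $\{a,b\}$, with $X$ and $g$ as in Lemma \ref{lem:rigid}. At most $2k$ of the sets $V(E_j)$ meet $X$, so we may assume that the first $r_0$ do not. Let $\varphi$ be the substitution that fixes the variables of $X$, sends those of $V(E_j)$ to $y_j$ for $j\le r_0$, and sends all others to $0$.

By hypothesis (2) we can replace each monomial $x^\gamma y^\beta$ of $g-\Omega_X$ by a monomial $x^\gamma M_1\cdots M_{r_0}$ of $T$. Keeping $\Omega_X$, we obtain $\tilde g$ with $S(\tilde g)\subseteq T$ and $\varphi(\tilde g)=g$. Put $H=\sum_{j\le r_0}\sum_{\alpha\in E_j}H_\alpha$. Then $S(H)\subseteq T$ and $\varphi(H)=0$.

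The positive functionals with $L(\Omega)=1$ form a compact set by \eqref{eq:holder}, and $L(H)\ge0$ on it. If $L(H)=0$, Lemma \ref{lem:tie} gives
\[
L(\tilde g)=L\bigl(g(x,x_{u_1},\ldots,x_{u_{r_0}})\bigr)\ge0
\]
for any $u_j\in U_j$. By compactness, for each $\eta>0$ there is $K$ such that all these functionals are nonnegative on $f_\eta=\tilde g+\eta\Omega+KH$. Every nonzero positive functional has $L(\Omega)>0$, and the SOS cone is closed. So $f_\eta$ is SOS.

Suppose that every $f_\eta$ has a Gram matrix with $G_{ab}=0$. Applying $\varphi$ to a form of degree $k$ does not change its coefficients of $x^a$ and $x^b$. So $\varphi(f_\eta)=g+\eta\varphi(\Omega)$ has such a Gram matrix too. By (F1), so has $g$, contrary to Lemma \ref{lem:rigid}. Hence $\{a,b\}$ is essential, by Lemma \ref{lem:basic}(1).
\end{proof}

\section{The Threshold Is Sharp}\label{sec:sharp}

Let $R_\lambda$ contain each element of $\Delta(2k)\setminus\Pi$ independently with probability $\lambda n^{-k}$. We show that it contains large tied sets as soon as $\lambda>\lambda_k$.

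Take a connected $2k$-regular graph of width at most $2k$ on $\ell\ge3$ vertices. Cut one edge that is not a loop into two halves, and label the halves and the other edges by $k\ell+1$ distinct variables. Each vertex gives a monomial of degree $2k$, the product of the labels at that vertex, with loops counted twice. These monomials are distinct, since the graph is connected and $\ell\ge3$. We call their set $E$ a \emph{link} of order $\ell$. Its \emph{ends} are the labels of the two halves, which form $\partial E$.

By connectivity, $\partial F\ne\emptyset$ for every nonempty $F\subseteq E$. Also $E$ is a derivable subset of itself. To see this, root a carving of width at most $2k$ next to an endpoint of the cut edge. Every cluster $C$ then has $|\partial C|\le2k$.

\begin{mylem}\label{lem:links}
Let $0<\theta<1$ with $\lambda\theta^k>\lambda_k$, let $K\ge1$, and let $V_0\subseteq[n]$ have size $\lfloor\theta n\rfloor$. There is a constant $\ell$ such that whp the following holds. For every $B\subseteq[n]$ with $|B|\le n/(\log n)^{3/2}$, the set $R_\lambda$ contains at least $Kn$ links of order $\ell$ in the variables $V_0\setminus B$, with distinct pairs of ends.
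\end{mylem}
\begin{proof}
Fix one edge to be cut in each graph $\Gamma$ on $[\ell]$. The labellings give at least $(1-o(1))(\theta n)^{k\ell+1}\wt(\Gamma)$ ordered lists of monomials, and each list determines $\Gamma$. So the expected number of links of order $\ell$ in $R_\lambda$ on $V_0$ is at least
\[
(1-o(1))\,c_\ell(\lambda\theta^k)^\ell\,\theta n.
\]
By Lemma \ref{lem:lambda} we can fix $\ell\ge3$ so that this exceeds $3Kn$.

For two links $E,E'$ put $F=E\cap E'$ and $\rho=|V(E)\cap V(E')|-k|F|$. There are boundedly many patterns of intersection, and each has $O(n^{2-\rho})$ copies in $R_\lambda$ in expectation. All degrees in $F$ are at most $2$, so $|V(F)|-k|F|=|\partial F|/2$. Hence $\rho\ge1$ whenever $E$ and $E'$ share a variable. If $E\ne E'$ have the same ends, then
\[
\rho\ge\tfrac12|\partial F|+|\partial E\setminus\partial F|\ge2.
\]
Indeed, the middle expression is less than $2$ only if $\partial F=\partial E$, and that would give $\partial(E\setminus F)=\emptyset$.

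The number of links thus has variance $O(n)$, and the expected number of pairs with equal ends is $O(1)$. Moreover, if $d_i$ links contain the variable $i$, then $\mathbb E\sum d_i^2=O(n)$. So whp there are $2Kn$ links with distinct pairs of ends, and $\sum d_i^2\le n\log n$. By Cauchy--Schwarz, $B$ then meets at most $\sqrt{|B|\,n\log n}=o(n)$ links.
\end{proof}

\begin{mylem}\label{lem:ties}
Fix $\lambda>\lambda_k$ and $r\ge1$. Whp there are $E_1,\ldots,E_r\subseteq R_\lambda$, with pairwise disjoint $V(E_j)$, that tie sets $U_j$ of size $\lceil n/(\log n)^2\rceil$.
\end{mylem}
\begin{proof}
Choose $\theta$ and $V_0$ as in Lemma \ref{lem:links}, and put $\eta=(1-\theta)/(3r)$. Take pairwise disjoint sets $V_j,V_j'$ $(j\le r)$ of size $\lfloor\eta n\rfloor$ outside $V_0$. Choose an integer $K$ with $K\lambda\eta^{k-1}/(k-2)!\ge3$. Reveal the monomials on $V_0$, and assume the conclusion of Lemma \ref{lem:links}.

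Suppose that $E_1,\ldots,E_{j-1}$ have been chosen, each with $O(n/(\log n)^2)$ variables. Select $Kn$ links with distinct pairs of ends that avoid these variables. Join distinct $u,v\in V_j$ if $R_\lambda$ contains a monomial
\[
x_ux_vx_wx_{w'}\prod_{i\in I}x_i^2,\qquad I\subseteq V_j',\quad|I|=k-2,
\]
where $w,w'$ are the ends of a selected link. These monomials are distinct and have not yet been revealed. So we obtain a binomial random graph on $V_j$ whose expected degree tends to $K\lambda\eta^{k-1}/(k-2)!\ge3$. Whp it has a component of linear size \cite{er}.

Take a tree in this component, with a vertex set $U_j$ of the required size. Let $E_j$ consist of one such monomial and its link for each tree edge. Then $E_j$ is connected, has $O(n/(\log n)^2)$ variables, and avoids the earlier sets of variables. For a tree edge $uv$ we have $\{u,v\}=\{u,v,w,w'\}\sd\{w,w'\}\in\mathcal D(E_j)$. Taking symmetric differences along tree paths shows that $E_j$ ties $U_j$.
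\end{proof}

\begin{mythm}\label{thm:main}
Fix $k\ge2$ and $\varepsilon>0$, and let $m_k=\lambda_kn^k/(2k)!$.
\begin{enumerate}
\item If $1\le m\le(1-\varepsilon)m_k$, then whp $T_{n,m}$ is block SOS decomposable. For any $\omega(n)\to\infty$, it has whp a proper block SOS support with $\sum_i|Q_i|^2\le\omega(n)n^k$.
\item If $m\ge(1+\varepsilon)m_k$, then whp every $T$ with $T_{n,m}\subseteq T\subseteq\Delta(2k)$ is Gram dense. In particular, no such $T$ is block SOS decomposable.
\end{enumerate}
\end{mythm}
\begin{proof}
Part (1) is Theorem \ref{thm:below}. For (2), choose $\lambda>\lambda_k$ and $\lambda'>0$ with $\lambda+\lambda'<(1+\varepsilon)\lambda_k$, and take independent sets $R_\lambda$ and $R_{\lambda'}$. Their union is uniform given its size, and whp has at most $m$ elements. So we can couple the sets so that whp both lie in $T_{n,m}$.

Lemma \ref{lem:ties}, applied to $R_\lambda$, gives hypothesis (1) of Theorem \ref{thm:dense}. In hypothesis (2) there are $O(n^{k-1})$ choices of $(\gamma,\beta)$, and each has $|\beta|\ge k+1$. So each has at least $c\,(n/(\log n)^2)^{k+1}$ candidate monomials outside $\Pi$, for a constant $c>0$. The probability that $R_{\lambda'}$ misses all of them is at most $\exp(-c\lambda'n/(\log n)^{2k+2})$. A union bound gives hypothesis (2). Theorem \ref{thm:dense} and Lemma \ref{lem:basic} finish the proof.
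\end{proof}

For large $n$, the case $T=\Delta(2k)$ of part (2) is Theorem \ref{thm:lx}. Part (2) also applies to overlapping blocks: in any lossless family, every nontrivial pair must lie in a common block.

In part (1), the finest stable partition refines the partition of Lemma \ref{lem:partition}. So it too is proper and satisfies the size bound. Thus, on both sides of the threshold, the polynomial-time iteration of \cite{tssos} decides decomposability correctly for almost every support. The map used in Lemma \ref{lem:partition} is a coordinate projection in the sense of \cite{pp}. In these ranges, therefore, the question of Li and Xia has a positive answer for almost every support.

It remains to evaluate the constant for quartics. We use the classical skeleton decomposition of Feynman diagrams \cite{dyson}.

\begin{mypro}\label{pro:quartic}
Let $J(t)=\frac14\bigl(2-t-\sqrt{4-20t+t^2}\bigr)$ and $B(t)=1+\frac t2+\frac t6J(t)$. Then
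\[
\lambda_2=\max_{0<t\le10-4\sqrt6}\ \frac{4t}{\bigl(B(t)+\sqrt{B(t)^2+2t}\,\bigr)^2}.
\]
Numerically, $\lambda_2\approx0.1403$ and $m_2\approx0.00584\,n^2$.
\end{mypro}
\begin{proof}
We allow labelled \emph{legs}, that is, dangling half-edges. All degrees are $4$, counting legs. Let $d(F)$ be the number of edges and legs leaving a vertex set $F$. This function is submodular and takes even values. All series are exponential in the vertices and use the weight $\wt$.

\emph{Step 1: four legs.} A \emph{brick} is a single vertex with four legs, or is obtained by joining two legs of one brick to two legs of another. By induction, $d(F)\ge4$ for every nonempty set $F$ in a brick. Say that a brick is \emph{split} along a partition of its legs into two pairs if its vertices divide into two sets with $d=4$, each carrying one pair. It cannot be split along two partitions, since the four intersections would be nonempty with total $d$ at most $4+2(2+2)<16$. So a brick with at least two vertices is split along exactly one of the three partitions, that of its last join.

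Fix a partition $\{A,A'\}$. Let $J$ count all bricks, and let $I$ count those not split along it. By reassociating joins, a brick split along $\{A,A'\}$ is the join of a brick counted by $I$, carrying $A$, with an arbitrary brick. The first factor is unique. Indeed, the sets with $d=4$ that carry $A$ are closed under intersection by submodularity, and a smaller such set inside the first factor would split it. The two joining edges are unordered, so these bricks are counted by $IJ/2$. Hence
\[
J=z+\tfrac32IJ,\qquad I=z+IJ.
\]
This gives the stated $J$, whose series converges for $z>0$ exactly when $z\le10-4\sqrt6$.

Let $\Phi$ count the $4$-edge-connected graphs of width at most $4$ with no legs and at least two vertices. Deleting a vertex leaves a brick, because all proper clusters of a carving rooted next to it have $d=4$. Conversely, attaching the legs of a brick to a new vertex gives such a graph. Thus $24\Phi'=J$.

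\emph{Step 2: two legs.} A \emph{string} is obtained from a connected graph of width at most $4$ by cutting one edge into two legs. Let $Y-1$ count strings. Its $\ell$th coefficient lies between $2\ell c_\ell$ and $4\ell c_\ell$, so $Y$ has radius $\lambda_2$.

A graph with a two-edge cut has width at most $4$ if and only if both graphs obtained by replacing one side by an edge do. In one direction, restrict the carving; by parity the removed side contains a path between the two cut edges. In the other, join the two carvings next to the endpoints of one cut edge. So the decompositions below respect the width condition.

By parity, every bridge of a string separates its legs. Hence $Y=1+MY$, where $M$ counts bridgeless strings. In a bridgeless string, a nonempty proper set with $d=2$ is connected and carries no leg. If two such sets meet or are adjacent, their union is again such a set. So the maximal ones are disjoint and nonadjacent. Replacing each by an edge leaves a \emph{skeleton}: a string that has one vertex, or becomes $4$-edge-connected when its legs are joined. Conversely, substituting strings for edges of a skeleton gives a bridgeless string whose maximal sets are the substituted strings.

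Skeletons with $\ell\ge2$ vertices have $2\ell-1$ edges and no loops, and are counted by $4z\Phi'=zJ/6$. The one-vertex skeleton has one loop, which is either kept or replaced by an unoriented string. Therefore $M=z\bigl(1+\frac{Y-1}2\bigr)+\frac16zYJ(zY^2)$, and
\[
Y=1+\tfrac12zY(Y+1)+\tfrac16zY^2J(zY^2).
\]

\emph{Step 3: the radius.} The right side has nonnegative coefficients. By monotone iteration from $1$, the series $Y$ converges at $z>0$ if and only if the equation has a real solution $y\ge1$ with $t=zy^2\le10-4\sqrt6$. In terms of $t$ the equation is $y=B(t)+t/(2y)$. Solving for $y$ and maximizing $z=t/y^2$ gives the formula.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The measure zero theorem of \cite{lixia} rests on the full support alone. We have shown that, in every fixed degree $2k\ge4$, a typical support with full Newton polytope stops being block SOS decomposable at $(1+o(1))\lambda_kn^k/(2k)!$ terms. Below this number, known preprocessing reduces the Gram matrix to essentially $O(n^k)$ entries without loss. Above it, every lossless choice of entries that depends only on the support keeps all but fewer than $n^2$ of the $\Theta(n^{2k})$ off-diagonal pairs.

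Our results are asymptotic in $n$ and do not describe the window $m=(1+o(1))m_k$. For $k\ge3$ we know $\lambda_k$ only through Definition \ref{def:lambda} and the bounds of Lemma \ref{lem:lambda}, and it would be interesting to find its growth in $k$. It would also be interesting to know whether the same threshold governs semidefinite descriptions that are not based on monomial Gram matrices.

\begin{thebibliography}{99}
\bibitem{averkov} G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3 (2019). arXiv:1806.08656.
\bibitem{bkkp} Z. Bartha, B. Kolesnik, G. Kronenberg and Y. Peled. Sharp Fuss--Catalan thresholds in graph bootstrap percolation. arXiv:2510.26724.
\bibitem{clr} M. D. Choi, T. Y. Lam and B. Reznick. Sums of squares of real polynomials. \emph{Proc. Sympos. Pure Math.} 58 (1995).
\bibitem{daixia} L. Dai and B. Xia. Smaller SDP for SOS decomposition. \emph{J. Global Optim.} 63 (2015).
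\bibitem{dyson} F. J. Dyson. The $S$ matrix in quantum electrodynamics. \emph{Phys. Rev.} 75 (1949).
\bibitem{er} P. Erd\H{o}s and A. R\'enyi. On the evolution of random graphs. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5 (1960).
\bibitem{grigoriev} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259 (2001).
\bibitem{hilbert} D. Hilbert. \"Uber die Darstellung definiter Formen als Summe von Formenquadraten. \emph{Math. Ann.} 32 (1888).
\bibitem{hrushovski} E. Hrushovski. A new strongly minimal set. \emph{Ann. Pure Appl. Logic} 62 (1993).
\bibitem{hurwitz} A. Hurwitz. \"Uber den Vergleich des arithmetischen und des geometrischen Mittels. \emph{J. Reine Angew. Math.} 108 (1891).
\bibitem{kmow} P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{Proc. STOC} (2017).
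\bibitem{lixia} H. Li and B. Xia. Block SOS decomposition. arXiv:1801.07954.
\bibitem{lofberg} J. L\"ofberg. Pre- and post-processing sum-of-squares programs in practice. \emph{IEEE Trans. Automat. Control} 54 (2009).
\bibitem{lp} E. Lubetzky and Y. Peled. The threshold for stacked triangulations. arXiv:2112.12780.
\bibitem{os} S. Oum and P. Seymour. Testing branch-width. \emph{J. Combin. Theory Ser. B} 97 (2007).
\bibitem{pp} F. Permenter and P. A. Parrilo. Finding sparse, equivalent SDPs using minimal coordinate projections. \emph{Proc. IEEE CDC} (2015).
\bibitem{reznick} B. Reznick. Forms derived from the arithmetic-geometric inequality. \emph{Math. Ann.} 283 (1989).
\bibitem{rs} N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. \emph{J. Combin. Theory Ser. B} 52 (1991).
\bibitem{sh} A. Schmidhuber and M. B. Hastings. The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672.
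\bibitem{schoenebeck} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{Proc. FOCS} (2008).
\bibitem{st} P. D. Seymour and R. Thomas. Call routing and the ratcatcher. \emph{Combinatorica} 14 (1994).
\bibitem{wlx} J. Wang, H. Li and B. Xia. A new sparse SOS decomposition algorithm based on term sparsity. \emph{Proc. ISSAC} (2019). arXiv:1809.10848.
\bibitem{tssos} J. Wang, V. Magron and J.-B. Lasserre. TSSOS: a moment-SOS hierarchy that exploits term sparsity. \emph{SIAM J. Optim.} 31 (2021). arXiv:1912.08899.
\bibitem{chordal} J. Wang, V. Magron and J.-B. Lasserre. Chordal-TSSOS: a moment-SOS hierarchy that exploits term sparsity with chordal extension. \emph{SIAM J. Optim.} 31 (2021).
\end{thebibliography}

\end{document}
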